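# On the truncation parameter in high-dimensional constrained likelihood ratio inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained maximum likelihood ratio test of Zhu, Shen and Pan restricts the nuisance parameters by a truncated $L_1$-constraint with budget $K$ and truncation parameter $\tau$. Its chi-square limit was proved for global maximizers and extremely small $\tau$. We determine how far $\tau$ can be moved in Gaussian linear regression with normalized predictors.

For the exact statistic, let $K$ be the true sparsity and let the degree of separation $C_{\min}$ exceed a sufficiently large multiple of $\sigma^2\log p/n$. The limit then holds for $\tau$ up to any fixed fraction of $\frac{\sqrt3}{2}\sqrt{C_{\min}}$, with no restricted eigenvalue condition. An example shows that $\sqrt3/2$ cannot be increased.

For the statistic computed by difference convex programming from zero, we consider well-conditioned designs, separated signals, fixed sparsity and a sufficiently large fixed $K$. Under a mild growth condition, the limit holds when $\sqrt n\,\tau/\sigma\to\infty$ and $\tau$ is at most a fixed fraction of the smallest nonzero coefficient. Both ends of this range are sharp. In particular, for the values of $\tau$ covered by the original theorem, the computed test can have size tending to one on nearly orthogonal designs.

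Key words: Difference convex programming, truncated $L_1$-function, volume sampling, Wilks phenomenon.

## 1 Introduction

A likelihood ratio test with more nuisance parameters than observations needs a restriction on those parameters. Zhu, Shen and Pan [16] leave the hypothesized coefficients free and impose $\sum_j\min(|\beta_j|/\tau,1)\le K$ on the others. For linear regression, they prove that the resulting constrained maximum likelihood ratio (CMLR) has the Wilks property when $K$ is the true sparsity and
$$\tau\le\sigma\sqrt{\frac{6}{(n+2)\,p\,\lambda_{\max}(X^\top X)}}.\tag{1}$$
For columns of norm $\sqrt n$, this bound is at most $\sqrt6\,\sigma/(p\sqrt n)$. Their theorem concerns global maximizers, whereas the test is computed by a difference convex (DC) iteration. We ask how far (1) can be relaxed, and whether the computed statistic obeys the same theory.

The truncated $L_1$-constraint comes from [10], and the theorem in [16] rests on [11]. Most related theory concerns the penalized problem. Its equivalence with $L_0$-penalization is studied in [6, 12]. Oracle properties of multi-stage algorithms are proved in [3, 15], and [7] solves the constrained problem by penalized DC iterations followed by a projection. These algorithmic results use restricted eigenvalue conditions and thresholds of order at least $\sigma\sqrt{\log p/n}$. To our knowledge, the sharp range of $\tau$ has not been found for the exact statistic, or for the constrained iteration of [16].

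For the exact statistic, we show that the separation condition of [16], with a sufficiently large constant, allows $\tau$ to approach $\frac{\sqrt3}{2}\sqrt{C_{\min}}$. This enlarges (1) by a factor of order at least $p\sqrt{\log p}$, and the constant is optimal over designs.

For the computed statistic, with fixed sparsity, sufficient budget, separated signals and a well-conditioned design, the range extends from $\sigma/\sqrt n$ to the smallest nonzero coefficient. It is disjoint from (1), and its lower end contains no factor $\sqrt{\log p}$.

Several tools are borrowed. We use Maurey's sampling argument [9], its application to restricted eigenvalues [8], and volume sampling [2, 4]. A version of identity (7) appears in [1]. Our count of DC steps adapts the analysis of orthogonal matching pursuit in [14], and one example uses the recovery criterion of [13]. Gaussian analysis of convex projections is applied to likelihood ratios in [5].

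Section 2 treats the exact statistic and Section 3 the computed one. All proofs are in Section 4.

## 2 Constrained likelihood ratios

Let $Y=X\beta^0+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ and $\sigma$ is unknown. The design is deterministic, its columns satisfy $\|x_j\|^2\le n$, and $n,p\to\infty$. We test $H_0:\beta_B=0$. Put
$$A^0=\{j\notin B:\beta_j^0\neq0\},\qquad K^0=|A^0|\ge1,\qquad \gamma_{\min}=\min_{j\in A^0}|\beta^0_j|.$$
Throughout, $X_{A^0\cup B}$ has full column rank and $K$ is an integer.

The constraint $\sum_{j\notin B}\min(|\beta_j|/\tau,1)\le K$ defines the union of the convex sets
$$\mathcal C_H=\Big\{\beta:\sum_{j\notin H\cup B}|\beta_j|\le\tau(K-|H|)\Big\},\qquad H\subseteq B^c,\ |H|\le K.\tag{2}$$
Let $\mathrm{RSS}_0$ and $\mathrm{RSS}_1$ be the minima of $\|Y-X\beta\|^2$ over this union, with and without the restriction $\beta_B=0$. We call the minimizers the null fit and the full fit. The CMLR is
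$$\Lambda_n=n\log(\mathrm{RSS}_0/\mathrm{RSS}_1).$$
The oracle statistic $\Lambda_n^{o}$ uses least squares on $A^0$ and $A^0\cup B$ instead.

### 2.1 Range of validity

The following is Assumption 3 of [16].

**Assumption 1** (Degree of separation).
$$C_{\min}=\min_{A\subseteq B^c,\ |A|\le K^0,\ A\ne A^0}\frac{\operatorname{dist}^2(X\beta^0,\operatorname{span}X_{A\cup B})}{n|A^0\setminus A|}\ge C_0\sigma^2\frac{\log p}{n}.$$

**Theorem 1** *(Range of $\tau$ for the exact statistic) Fix $\eta\in(0,1)$. Suppose that Assumption 1 holds with $C_0=1100\eta^{-4}$, that $K=K^0$, and that*
$$0<\tau\le(1-\eta)\frac{\sqrt3}{2}\sqrt{C_{\min}}.\tag{3}$$
*Then $\mathbb P(\Lambda_n=\Lambda_n^o)\to1$ under $H_0$. If also $\sqrt{|B|}(K^0+|B|)/n\to0$, then*

*(i) $\Lambda_n\xrightarrow{d}\chi^2_{|B|}$ when $|B|$ is fixed;*

*(ii) $(2|B|)^{-1/2}(\Lambda_n-|B|)\xrightarrow{d}N(0,1)$ when $|B|\to\infty$.*

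The sparsity may grow in Theorem 1, and the nuisance columns may have any dependence compatible with Assumption 1.

### 2.2 A counter example

One always has $\sqrt{C_{\min}}\le\gamma_{\min}$, with equality for orthogonal columns of norm $\sqrt n$. This might suggest that the constant in (3) should be one. The next theorem rules that out.

**Theorem 2** *(Optimality of $\sqrt3/2$) For every $\eta\in(0,1)$ there is a sequence of null models, with $p=n$ and $|B|=1$, in which $K=K^0$, $C_{\min}>0$ and $\tau$ do not depend on $n$, and*
$$\tau\le(1+\eta)\frac{\sqrt3}{2}\sqrt{C_{\min}},\qquad \Lambda_n\ge(2-o_p(1))\log p .$$

In these models Assumption 1 eventually holds for every $C_0$, yet the size of the test tends to one. The full model can reproduce the mean with many small coefficients and have budget left to fit noise. The null model cannot.

## 3 Computation

In the notation of (2), the DC iteration of [16, Section 4] is
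$$\widehat\beta_{H_i}\in\arg\min_{\beta\in\mathcal C_{H_i}}\|Y-X\beta\|^2,\qquad H_{i+1}=\{j\notin B:|\widehat\beta_{H_i,j}|>\tau\},\tag{4}$$
with $\beta_B=0$ for the null fit. It stops when $H_{i+1}=H_i$. We call the members of $H_i$ active. Each iterate is feasible at the next step, so the residual sum of squares never increases.

No starting value is specified in [16]. We start both fits at zero, so that the first active set is empty, and write $\widehat\Lambda_n$ for the resulting statistic. From this start $|H_i|<K$ for all $i$. Hence $A^0$ can be reached only if $K>K^0$.

### 3.1 Range of validity

**Assumption 2** (Well-conditioned design). There are a constant $\kappa\ge1$ and integers $q\le p$, $q\to\infty$, such that every $q\times q$ principal submatrix of $G=X^\top X/n$ has eigenvalues in $[\kappa^{-1},\kappa]$. Moreover, some symmetric $\Sigma$ with $\|\Sigma\|_{\rm op}\le\kappa$ satisfies
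$$\max_{|J|\le q}\|(G-\Sigma)_{J,J}\|_{\rm op}\to0.$$

Consider independent, uniformly sub-Gaussian rows whose covariance has eigenvalues bounded away from zero and infinity. After column normalization, Assumption 2 holds with probability tending to one whenever $q\log p=o(n)$.

**Theorem 3** *(Range of $\tau$ for the computed statistic) Let Assumption 2 hold. Fix $\eta\in(0,1)$, $K^0$, $|B|$ and $K\ge180\kappa^2\log(e\kappa/\eta)K^0$. Suppose that $\gamma_{\min}\ge C_1\sigma\sqrt{\log p/n}$ for a sufficiently large $C_1=C_1(K,\kappa,\eta)$, and that*
$$\frac{\sqrt n\,\tau}{\sigma}\to\infty,\qquad \tau\le(1-\eta)\gamma_{\min},\qquad \frac{\tau\sqrt{n\log p}}{\sigma}=o(q).\tag{5}$$
*Under $H_0$, with probability tending to one, both fits stop within $K/2+2$ steps with active set $A^0$. Moreover,*
$$\widehat\Lambda_n=\Lambda_n^o+o_p(1)\xrightarrow{d}\chi^2_{|B|}.$$
*The approximation by $\Lambda_n^o$ also holds under local alternatives $\|\beta_B^0\|=O(\sigma/\sqrt n)$.*

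For the random designs above, the last condition in (5) can be met whenever $\tau/\sigma$ is bounded, $p\ge n$ and $\log^3p=o(n)$. We do not claim that the lower bound on $K$ is sharp.

Theorem 3 includes cases where the iteration does not find a global optimum. On an orthogonal design, one spare unit of budget lowers the residual sum of squares by about $2\sigma^2\log p$ if it buys a free coefficient. Spent inside the $L_1$-ball, it gains at most about $2\sigma\tau\sqrt{2n\log p}$. Thus, when $\tau=o(\sigma\sqrt{\log p/n})$, a better fit is obtained by activating spurious variables. Under (5), the iteration nevertheless activates exactly $A^0$.

### 3.2 Counter examples

**Theorem 4** *(Sharpness of both ends) For every $\kappa>1$ there are an integer $K^0$ and two sequences of null models, with $p=n$, $|B|=1$ and $\gamma_{\min}=\sigma$, which satisfy Assumption 2 with $q=p$ and have the following properties for every fixed $K\ge K^0+2$.*

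*(i) In the first sequence, if $\tau=O(\sigma/\sqrt n)$, then no subsequence of $\widehat\Lambda_n$ is tight. If $\tau=o(\sigma/\sqrt{n\log p})$, and in particular under (1), then $\widehat\Lambda_n/(2\log p)\xrightarrow{p}1$.*

*(ii) In the second sequence, if $\gamma_{\min}\le\tau=o(\sigma\sqrt n)$, then $\widehat\Lambda_n\xrightarrow{p}\infty$.*

In (i), the null fit activates one irrelevant variable on its way to the true model, while the full fit does not. The coefficient of that variable ends at order $\sigma/\sqrt n$. It is reliably removed only if $\tau$ is of larger order. Otherwise the two fits can have different budgets for fitting noise.

## 4 Appendix

We replace $X$, $Y$ and $\beta$ by $X/\sqrt n$, $Y/\sigma$ and $\sqrt n\beta/\sigma$. The columns then have norm at most one and the noise is standard normal. Write
$$t=\sqrt n\,\tau/\sigma,\qquad c=\sqrt{nC_{\min}}/\sigma,\qquad \ell=\sqrt{\log p}.$$

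For a vector $v$, average $l$ independent copies of $\|v\|_1\operatorname{sgn}(v_J)e_J$, where $\mathbb P(J=j)=|v_j|/\|v\|_1$. This is Maurey's construction. The average $\tilde v$ uses at most $l$ coordinates from the support of $v$, and
$$\mathbb E\tilde v=v,\qquad \mathbb E\|X(\tilde v-v)\|^2\le\|v\|_1^2/l.\tag{6}$$

### 4.1 Proofs for Section 2

**Lemma 1** *(Approximation from a finite dictionary) Let $x_1,\dots,x_M$ have norm at most one, let $u=\sum_iv_ix_i$, and let $0\le k<M$. Some set $T$ with $|T|\le k$ satisfies*
$$\operatorname{dist}^2(u,\operatorname{span}X_T)\le\|v\|_1^2\,\frac{M-k}{M(k+1)}.$$

**Proof of Lemma 1:** We may assume that $k\ge1$, $v_i\ge0$ and $\|v\|_1=1$. Let $Z$ have columns $\sqrt{v_i}x_i$. The claim is trivial if $\operatorname{rank}Z\le k$, so suppose otherwise.

The eigenvalues $\lambda_1,\dots,\lambda_M$ of $Z^\top Z$ sum to at most one. Since $u$ is the image of a unit vector under $Z$, its coordinates along the left singular vectors are $\sqrt{\lambda_j}\theta_j$, with $\sum_j\theta_j^2\le1$. Let $\mathsf e_k$ denote the $k$th elementary symmetric polynomial, and put $D_T=\det(Z_T^\top Z_T)$. Then $\sum_{|T|=k}D_T=\mathsf e_k(\lambda)$, and
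$$\sum_{|T|=k}D_T\operatorname{dist}^2(u,\operatorname{span}Z_T)=\sum_j\theta_j^2\lambda_j\mathsf e_k(\lambda_{-j}).\tag{7}$$
Indeed, both sides are the coefficient of $s^{k+1}$ in $\det(I+sZZ^\top+suu^\top)-\det(I+sZZ^\top)$. The left side follows from the Cauchy–Binet formula and the right side from the rank-one determinant formula.

Put $\alpha=k(M-1)/(M-k)$. Newton's inequalities give $\mathsf e_k(\lambda_{-j})/\mathsf e_{k-1}(\lambda_{-j})\le(1-\lambda_j)/\alpha$. Hence, for $\lambda_j>0$,
$$\frac{\mathsf e_k(\lambda)}{\lambda_j\mathsf e_k(\lambda_{-j})}\ge\frac1{\lambda_j}+\frac{\alpha}{1-\lambda_j}\ge(1+\sqrt\alpha)^2\ge1+\alpha+\frac{2k}{M-k}=\frac{M(k+1)}{M-k}.$$
The $D_T$-weighted average of the squared distances therefore satisfies the bound, and so does one of them. ∎

**Lemma 2** *(Separation of the relaxed sets) Let $K=K^0$ and $t\le\sqrt3c/2$. Every $\beta\in\mathcal C_H$ satisfies*
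$$\|X(\beta-\beta^0)\|\ge\tfrac12\big(c-2t/\sqrt3\big)\sqrt{|A^0\setminus H|}.$$

**Proof of Lemma 2:** Let $m=K^0-|H|$ and $M=|A^0\setminus H|\ge m$. If $m=0$, the claim follows from the definition of $c$. Otherwise, let $tW$ be the $L_1$-norm of $\beta$ outside $A^0\cup H\cup B$, and put $S=m-W$. Then $\|\beta_{A^0\setminus H}\|_1\le tS$.

Let $l$ be the smallest integer with $l\ge m/4$ and $W\le4l^2/(3m)$. Then $1\le l\le m$. With $k=m-l$, we claim that
$$S\le\tfrac43(k+1).\tag{8}$$
If $l=\lceil m/4\rceil$, the right side exceeds $m$. Otherwise, put $\omega=(l-1)/m$. Minimality of $l$ gives
$$\frac Sm\le1-\frac43\omega^2\le\frac43(1-\omega)=\frac{4(k+1)}{3m},$$
where the second inequality is $(\omega-\tfrac12)^2\ge0$. This proves (8).

Approximate the contribution of $A^0\setminus H$ to $X\beta$ by $k$ of its columns, using Lemma 1. Approximate the contribution from outside $A^0\cup H\cup B$ by $l$ columns, using (6). The second error has mean zero, so the expected squared total error is at most
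$$t^2\Big\{\frac{S^2(M-k)}{M(k+1)}+\frac{W^2}{l}\Big\}\le t^2(M-k)\Big\{\frac{S^2}{m(k+1)}+\frac{W^2}{l^2}\Big\}\le\frac43t^2(M-k).$$
Choose a realization whose squared error is at most this bound. Let $A$ consist of $H$ and the selected columns. Then $|A|\le K^0$ and $|A^0\setminus A|\ge M-k$, so
$$c\sqrt{M-k}\le\|X(\beta-\beta^0)\|+\frac{2t}{\sqrt3}\sqrt{M-k}.$$
Finally, $M-k=M-m+l\ge M/4$. ∎

**Lemma 3** *(From separation to the oracle fit) Assume $H_0$, let $K=K^0$, and consider either the null or the full model. Suppose that $\|X(\beta-\beta^0)\|\ge\zeta\sqrt{|A^0\setminus H|}$ for all $H$ and all $\beta\in\mathcal C_H$ in that model, where $\zeta>0$ and $\zeta^2>8(\zeta+t)\ell$. Then the constrained fit is the oracle fit with probability tending to one.*

**Proof of Lemma 3:** Take $\beta\in\mathcal C_H$ with $H\ne A^0$, so that $M=|A^0\setminus H|\ge1$. Let $Q$ project out the columns in $A^0\cap H$, together with those in $B$ for the full model. Put $\delta=QX(\beta^0-\beta)$. The projected-out coordinates are free in $\mathcal C_H$, so $\|\delta\|\ge\zeta\sqrt M$.

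Apply (6), with $M$ draws, to the part of $\beta$ outside $H\cup B$. This gives a random vector $\tilde\delta$ with mean $\delta$ and $\mathbb E\|\tilde\delta\|\le\|\delta\|+t\sqrt M$. It lies in the span of the projected columns indexed by $A^0\triangle H$ and the draws.

For each $M$ there are at most $(p+1)^{3M}$ such subspaces, each of dimension at most $3M$. By Gaussian concentration and a union bound, with probability tending to one the projection of $\varepsilon$ on each of them has norm at most $\sqrt{3M}+3\ell\sqrt M\le4\ell\sqrt M$, simultaneously for all $M$. Averaging over the draws gives
$$|\varepsilon^\top\delta|\le4\ell\sqrt M\big(\|\delta\|+t\sqrt M\big).$$
Consequently,
$$\|Y-X\beta\|^2\ge\|Q\varepsilon+\delta\|^2\ge\|Q\varepsilon\|^2+\|\delta\|^2\Big\{1-\frac{8\ell(\zeta+t)}{\zeta^2}\Big\}>\|Q\varepsilon\|^2.$$
The oracle residual sum of squares is at most $\|Q\varepsilon\|^2$. Thus every minimizer belongs to $\mathcal C_{A^0}$. ∎

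**Proof of Theorem 1:** By Lemma 2 and (3), we may take $\zeta=\eta c/2$ for both fits. Since $\zeta+t\le c$ and $c>32\eta^{-2}\ell$, Lemma 3 applies. Moreover,
$$\Lambda_n^o=n\log(1+V/V')=V\big\{1+O_p\big(n^{-1/2}+(K^0+|B|)/n\big)\big\},$$
where $V\sim\chi^2_{|B|}$ and $V'\sim\chi^2_{n-K^0-|B|}$ are independent. This gives (i) and (ii). ∎

**Proof of Theorem 2:** *The design.* Choose a large integer $R$ and then a much larger multiple $m$ of $R$. Both stay fixed as $n\to\infty$. Put $g=m^{-1/2}$, and let $d_1,\dots,d_m$ take each of the values $R^2,R^4,\dots,R^{2R}$ equally often. From orthonormal vectors $e_1,\dots,e_m,f,\xi_1,\dots,\xi_{m^2}$, form
$$x_i=\sqrt{1-g}\,e_i+\sqrt g\,f,\qquad \bar x=\frac3m\sum_{i=1}^md_ix_i,$$
$$x'_j=\bar x+\sqrt{1-\|\bar x\|^2}\,\xi_j,\qquad x_0=\frac1m\sum_{j=1}^{m^2}\xi_j.$$
Here $\|\bar x\|\to0$ as $m\to\infty$ for fixed $R$. The tested column is $x_0$. The nuisance columns are the $x_i$, the $x_j'$, and an orthonormal basis of the remaining dimensions, which we call the padding columns.

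Let $A^0=\{1,\dots,m\}$, $\beta_i^0=\sqrt n(2/3+d_i)$ and $t=(1+\eta/2)\sqrt n$.

*The degree of separation.* Consider an approximation of $X\beta^0/\sqrt n$ that omits a set $J\subseteq A^0$ of size $\omega m\ge1$. Padding columns cannot improve it. At most $|J|$ of the $x_j'$ have nonzero coefficients; write the sum of these coefficients as $\theta m/3$.

The component of the residual in the span of the $x_i$ is $\sum_ir_ix_i$, where $r_i=2/3+(1-\theta)d_i$ for $i\in J$. By Cauchy–Schwarz, its squared norm satisfies
$$(1-g)\sum_ir_i^2+g\Big(\sum_ir_i\Big)^2\ge(1-g)\Big\{\sum_{i\in J}r_i^2+\frac{(\sum_{i\in J}r_i)^2}{m-|J|+1/g}\Big\}.$$
For any coefficient of $x_0$, the component in the span of the $\xi_j$ has squared norm at least
$$(1-\|\bar x\|^2)(1-1/m)\frac{\theta^2m^2}{9|J|}.$$
Up to a factor tending to one with $m$, the squared residual divided by $|J|$ is therefore at least
$$\Psi=\overline{r^2}+\frac{\omega\,\bar r^{\,2}}{1+g-\omega}+\frac{\theta^2}{9\omega^2},$$
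where bars denote averages over $J$.

Suppose that $\Psi\le4/3$. Some $i\in J$ has $|r_i|\le2$, so $|1-\theta|\le3R^{-2}$. The last term of $\Psi$ then forces $\omega\ge1/4$. At most one value of $|1-\theta|d_i$ lies in $(1/R,R)$, and it accounts for at most a fraction $4/R$ of $J$. Because $\overline{r^2}\le4/3$, the values of size at least $R$ account for a fraction $O(R^{-2})$. All other indices have $|r_i-2/3|\le1/R$. Cauchy–Schwarz now gives $\bar r\ge2/3-O(R^{-1/2})$. With $\omega'=\omega/(1+g)$,
$$\Psi\ge\big(1-O(R^{-1/2}+g)\big)\Big\{\frac{4}{9(1-\omega')}+\frac1{9\omega'^2}\Big\}.$$
The expression in braces is convex, with minimum $4/3$ at $\omega'=1/2$. For large $R$ and $m$ we conclude that $t\le(1+\eta)\sqrt3c/2$.

*The two fits.* The nuisance columns are linearly independent, and the smallest eigenvalue $\phi>0$ of their Gram matrix does not depend on $n$. Every $\beta\in\mathcal C_H$ satisfies $\|(\beta^0-\beta)_{A^0\setminus H}\|_1\ge\sqrt n\,|A^0\setminus H|$. Lemma 3 thus applies to the null model with $\zeta=\sqrt{\phi n}$, and $\mathrm{RSS}_0=\|\varepsilon\|^2-O_p(1)$.

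The full model has the representation
$$\frac{X\beta^0}{\sqrt n}=\frac23\sum_{i=1}^mx_i+\frac1{3m}\sum_{j=1}^{m^2}x_j'-\frac13\sqrt{1-\|\bar x\|^2}\,x_0.$$
It uses nuisance $L_1$-norm $m\sqrt n$, out of the $mt$ available in $\mathcal C_\emptyset$. With probability tending to one, the remainder suffices to fit the padding column most correlated with $\varepsilon$. Hence $\mathrm{RSS}_1\le\|\varepsilon\|^2-(2-o_p(1))\log p$. The claim follows from $\Lambda_n\ge n(1-\mathrm{RSS}_1/\mathrm{RSS}_0)$. ∎

### 4.2 Proofs for Section 3

Lemmas 4 and 5 assume the conditions of Theorem 3 and cover both fits. For the null fit, delete $X_B$. For the full fit, project it out of $Y$ and the other columns. The eigenvalue bounds remain valid up to order $q-|B|$.

If $|J|$ is bounded, applying (6) to $v_{J^c}$ with $\lceil q/2\rceil$ draws gives, for large $n$,
$$\|v\|^2\le\kappa\|Xv\|^2+\frac{2\kappa}{q}\|v_{J^c}\|_1^2.\tag{9}$$
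Let $\bar\beta_H$ be a fixed minimizer of $\|X(\beta^0-\beta)\|$ over $\mathcal C_H$, and put $\delta=\min(\eta/2,1/K)$.

**Lemma 4** *(Effect of noise on one step) For any deterministic sequence of sets $H$ with $|H|\le K$,*
$$\mathbb P\big(\|\widehat\beta_H-\bar\beta_H\|\le\delta t\big)\to1.$$

**Proof of Lemma 4:** Let $Q$ project out $X_H$. Put $w_j=Qx_j$, $\mu=QX\beta^0$, $z_j=w_j^\top\varepsilon$ and $T=(K-|H|)t$. Let $\Pi$ be the projection onto $T\operatorname{conv}\{\pm w_j\}$, and set $\Delta=\Pi(\mu+Q\varepsilon)-\Pi(\mu)$.

The projection of $\varepsilon$ on $\operatorname{span}X_H$ is $O_p(1)$. By (9) and firm nonexpansiveness of $\Pi$,
$$\|\widehat\beta_H-\bar\beta_H\|\le\sqrt\kappa\|\Delta\|+o_p(t),\qquad \|\Delta\|^2\le\varepsilon^\top\Delta.$$
Also, $\max_j|z_j|\le2\ell$ with probability tending to one. Put $C_2=16\kappa K/\delta^2$. By passing to subsequences, it suffices to treat three cases.

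*Case 1: $t\ge C_2\ell$.* Then $\|\Delta\|^2\le4Kt\ell\le\delta^2t^2/(4\kappa)$, as needed.

*Case 2: $t<C_2\ell$ and $A^0\not\subseteq H$.* Let $\lambda_0=\max_j|w_j^\top\mu|$. The eigenvalue bounds give
$$\lambda_0\ge\frac{\|\mu\|}{\sqrt{\kappa K^0}}\ge\frac{C_1\ell}{\kappa\sqrt{K^0}}.$$
In both problems, the inner product of $w_j$ with the residual differs from $w_j^\top\mu$ by at most $2\ell+T$. This is at most $\lambda_0/4$ when $C_1$ is large. By the optimality conditions, both solutions are supported, outside $H$, on
$$J=\{j:|w_j^\top\mu|\ge\lambda_0/2\}.$$
This deterministic set has at most $4\kappa^2K^0$ elements. Hence $\|\Delta\|^2\le2T\max_{j\in J}|z_j|=O_p(t)=o_p(t^2)$.

*Case 3: $A^0\subseteq H$.* Now $\mu=0$. Define $f(I)=\mathbb E\max_{j\in I}|z_j|$, with $f(\emptyset)=0$. Each such maximum has variance at most one, so
$$f(I\cup I')\le\max\{f(I),f(I')\}+2.$$
Adding one index changes $f$ by at most one. By moving indices one at a time, we can split any set into two parts whose $f$-values differ by at most one. Each part then has $f$-value within three of the whole.

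After $h$ rounds, with $h$ fixed, we obtain $2^h$ disjoint groups, each with maximum $\max_j|z_j|-O_p(1)$. Put signed mass $T/2^h$ on a maximizer in each nonempty group. Comparing this feasible point with the optimum yields
$$2T\max_j|z_j|-\|\Delta\|^2\ge2\varepsilon^\top\Delta-\|\Delta\|^2\ge2T\big(\max_j|z_j|-O_p(1)\big)-\kappa T^22^{-h}.$$
Since $t\to\infty$ and $h$ is arbitrary, $\|\Delta\|=o_p(t)$. ∎

Call a sequence $(H_i)_{i\ge0}$ *admissible* if it starts with the empty set and
$$\{j:|\bar\beta_{H_i,j}|>(1+\delta)t\}\subseteq H_{i+1}\subseteq\{j:|\bar\beta_{H_i,j}|>(1-\delta)t\}.$$

**Lemma 5** *(Noiseless paths) For large $n$, every admissible sequence reaches $A^0$ within $K/2+1$ steps and remains there. It has no earlier fixed point.*

**Proof of Lemma 5:** Put $r_i=X(\beta^0-\bar\beta_{H_i})$, $E_i=\|r_i\|^2$ and $N_i=H_{i+1}\setminus H_i$. If $E_i=0$, then (9) gives $\|\bar\beta_{H_i}-\beta^0\|=o(t)$, so $H_{i+1}=A^0$ and $E_{i+1}=0$.

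Now consider a step such that it and all earlier steps have $E_i>0$ and $|H_i|\le K/2$. Let $s_k$ be the sum of the $k$ smallest values of $(\beta^0_j)^2$ over $A^0$, with $s_0=0$. Let $k_i$ be the largest $k$ with $s_k\le E_i/(4\kappa)$. Form $F$ by deleting the $k_i$ smallest coordinates from $A^0$, and put
$$v=\beta^0_F-\bar\beta_{H_i},\qquad d_i=|F\setminus H_i|,\qquad \lambda=\|X^\top r_i\|_\infty.$$
Since $\|r_i-Xv\|\le\|r_i\|/2$, the optimality conditions give
$$E_i/2\le r_i^\top Xv\le\lambda\|v_{F\setminus H_i}\|_1-\lambda\|v_{(F\cup H_i)^c}\|_1.$$
In particular, $\lambda>0$ and $\|v_{(F\cup H_i)^c}\|_1\le\sqrt{K^0}\|v\|$. By (9), $\|v\|\le\sqrt{2\kappa}\|Xv\|\le\frac32\sqrt{2\kappa E_i}$. Therefore
$$E_i\le18\kappa d_i\lambda^2.\tag{10}$$

Each nonzero coordinate of $\bar\beta_{H_i}$ outside $H_i$ has $|x_j^\top r_i|=\lambda$. By (10) and the upper eigenvalue bound, there are at most $18\kappa^2K^0\le K/4$ such coordinates. They exhaust a budget of at least $Kt/2$, so one has magnitude at least $2t$. Thus $N_i\ne\emptyset$.

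Activating that coordinate frees at least $t$ of budget. Each of the at most $K$ other changes to the active set costs at most $\delta t$. Hence $\bar\beta_{H_i}\in\mathcal C_{H_{i+1}}$. Refitting the coordinates in $N_i$ gives $E_{i+1}\le E_i-|N_i|\lambda^2/\kappa$, and so
$$|N_i|\le18\kappa^2d_i(1-E_{i+1}/E_i).\tag{11}$$

Because $\bar\beta_{H_i}$ has bounded support, $\|\beta^0-\bar\beta_{H_i}\|^2\le\kappa E_i$. For $j\in A^0\setminus H_{i+1}$ we have $|\bar\beta_{H_i,j}|\le(1-\eta/2)|\beta_j^0|$. It follows that $\|\beta^0_{A^0\setminus H_{i+1}}\|^2\le4\kappa E_i/\eta^2$. Applied at the preceding step, this shows that the indices $k=k_i+1,\dots,k_i+d_i$ satisfy
$$\frac{E_i}{4\kappa}<s_k\le\frac{5\kappa E_{i-1}}{\eta^2},\tag{12}$$
where $E_{-1}=\infty$.

For a given $k$, the steps satisfying (12) form an interval. Over this interval, bound the last two terms $1-E_{i+1}/E_i$ by one and the others by $\log(E_i/E_{i+1})$. Their sum is at most $2+\log(20\kappa^2/\eta^2)$. Summing (11) over the steps considered therefore gives
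$$\sum_i|N_i|\le18\kappa^2K^0\{2+\log(20\kappa^2/\eta^2)\}\le K/2.$$
By induction, $|H_i|\le K/2$ persists until the residual vanishes. Since each $N_i$ is nonempty, at most $K/2$ steps have a nonzero residual. ∎

**Proof of Theorem 3:** Each active set has at most $2^{2K}$ admissible successors, and these are deterministic. Lemma 4 therefore applies simultaneously along all admissible paths of length $K/2+2$. With probability tending to one, (4) follows such a path. Lemma 5 then gives the assertion about stopping.

It remains to control the unused budget $T=(K-K^0)t$. Return to the full design, and let $Q$ project out $X_{A^0}$. Put $e=Q\varepsilon$ and $w_j=Qx_j$ for $j\notin A^0\cup B$. Let $\Pi$ project onto the polytope $\mathcal P=T\operatorname{conv}\{\pm w_j\}$, and let $U$ be an orthonormal basis of $\operatorname{span}(QX_B)$. The two computed residual sums of squares are $F(0)$ and $\min_\theta F(\theta)$, where
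$$F(\theta)=\operatorname{dist}^2(e-U\theta,\mathcal P).$$
We will show that $U^\top\Pi e=o_p(1)$. First, (5) gives
$$\mathbb E\|\Pi e\|^2\le\mathbb E\,e^\top\Pi e\le T\sqrt{2\log(2p)}=o(q).\tag{13}$$

Let $\lambda=\max_j|w_j^\top(e-\Pi e)|$, and let $\mathcal E$ be the set of maximizers. Fix $\lfloor q/2\rfloor$ of the indices. The corresponding variables $w_j^\top e$ have covariance at least $\kappa^{-1}I$, so they contain independent $N(0,\kappa^{-1})$ components. For every constant $C$, a fixed positive fraction of them exceed $C+1$ in magnitude, with probability tending to one. By (13) and the upper eigenvalue bound, only $o_p(q)$ of these indices have $|w_j^\top\Pi e|>1$. Thus $\lambda\xrightarrow{p}\infty$.

Each $w_j^\top(e-\Pi e)$ is an odd, 1-Lipschitz function of $e$, and so has second moment at most one. Hence $\mathbb P(j\in\mathcal E)\le\mathbb P(\lambda\le C)+C^{-2}$, which implies
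$$\max_j\mathbb P(j\in\mathcal E)\to0.\tag{14}$$

Almost everywhere, the derivative $D\Pi(e)$ is the orthogonal projection onto the direction space of the smallest face containing $\Pi e$. The vertices of this face are among $\pm Tw_j$, $j\in\mathcal E$. By Stein's identity and (13), its expected dimension is $o(q)$. With probability tending to one, its direction space therefore lies in $\operatorname{span}\{w_j:j\in J\}$ for some $J\subseteq\mathcal E$ with $|J|\le q/2$.

Write a column of $U$ as $u=Xa$, where $a$ is supported on $A^0\cup B$ and $\|a\|^2\le\kappa$. On the preceding event, Assumption 2 gives
$$\|D\Pi(e)u\|^2\le\kappa\|(Ga)_J\|^2\le2\kappa\sum_{j\in\mathcal E}(\Sigma a)_j^2+o(1).$$
The left side never exceeds one, and $\|\Sigma a\|^2\le\kappa^3$. Its expectation therefore tends to zero by (14). Since $u^\top\Pi e$ is odd, the Gaussian Poincaré inequality yields $u^\top\Pi e=o_p(1)$.

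By contiguity, $U^\top\Pi(e-U\theta)=o_p(1)$ for each fixed $\theta$. The Lipschitz property makes this uniform on compact sets. Integrating the gradient of $F$ gives, uniformly on compact sets,
$$F(\theta)-F(0)=\|\theta\|^2-2\theta^\top U^\top\varepsilon+o_p(1).$$
Convexity now implies $F(0)-\min_\theta F(\theta)=\|U^\top\varepsilon\|^2+o_p(1)$. Also $F(0)/n\xrightarrow{p}1$, by (13) and $q\le n$. Hence
$$\widehat\Lambda_n=\|U^\top\varepsilon\|^2+o_p(1)=\Lambda_n^o+o_p(1).$$
The approximation by $\Lambda_n^o$ extends to local alternatives by contiguity. ∎

**Proof of Theorem 4:** Choose a small $\rho\in(0,1/2]$ and an integer $k=K^0\ge2/\rho^2$. Let $e_0,e_*,e_1,\dots,e_k$ be orthonormal. In both examples the true columns are $x_i=e_i$, with coefficients $\sqrt n$, and the tested column is $x_0$. Padding columns complete the design to $p=n$. The Gram matrices below have eigenvalues $1+O(\rho)$, so Assumption 2 holds with $\Sigma=G$ once $\rho$ is small.

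*Part (i).* Put $a=(1+\rho^2)/k$, so that $ka^2<\rho^2$, and put $a'=\sqrt{1-ka^2}$. Introduce a nuisance column $x_*$ and define
$$x_*=a\sum_{i=1}^ke_i+a'e_*,\qquad x_0=\rho x_*+\sqrt{1-\rho^2}\,e_0.$$
Suppose that $t=O(1)$. While a true variable is inactive, the noiseless least squares residual $r$ is $\sqrt n$ times a fixed nonzero vector. The noise and the $L_1$-part change its inner products with the columns by $O_p(\ell)$. With probability tending to one, the entire budget thus goes to columns maximizing $|x_j^\top r|$.

In the null fit, $x_*$ is activated first, because $ka>1$. When $l\ge1$ true variables remain inactive, only they have nonzero inner products with $r$. They share a budget exceeding $lt$, so at least one is activated. The noiseless coefficients of $x_*$ and of each active true variable are
$$\frac{\sqrt n\,la}{la^2+a'^2}\qquad\text{and}\qquad\frac{\sqrt n\,a'^2}{la^2+a'^2},$$
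so none is removed. The null fit reaches $A^0\cup\{*\}$.

In the full fit, the projection of $x_*$ on $\operatorname{span}(x_0,x_1,\dots,x_k)$ has coefficient $a(1-\rho^2)/(1-\rho^2ka^2)$ on each true column. The residual $r$ lies in this span and is orthogonal to $x_0$. Hence
$$|x_*^\top r|\le\frac{1-\rho^4}{1-\rho^2ka^2}\max_{1\le i\le k}|x_i^\top r|,$$
and the factor is less than one. Only true variables are activated, at least one at each step. With $l$ still inactive, each active one has noiseless coefficient
$$\frac{\sqrt n\,(1-k\rho^2a^2)}{1-(k-l)\rho^2a^2},$$
and is retained. The full fit reaches $A^0$.

From then on, the coefficient of $x_*$ in the null fit is $e_*^\top\varepsilon/a'$ as long as it is active. It stays active on the event $\mathcal G=\{|e_*^\top\varepsilon|>t\}$. This event is independent of the padding coordinates and has probability bounded away from zero. Its probability tends to one if $t\to0$.

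Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the absolute padding coordinates of $\varepsilon$. Put $L=\sqrt{2\log p}$ and $s=K-k\ge2$. Each further step soft-thresholds the inactive padding coordinates at a level at least $z_{(s)}-st=L(1-o_p(1))$. In the full fit, $x_*$ has inner product $O_p(1)$ with the residual, so it receives no budget.

On $\mathcal G$, the null and full fits thus run the same iteration on the padding columns, with $s-1$ and $s$ units of budget. Let $\Gamma(s)$ be the reduction in the residual sum of squares obtained with $s$ units. Then
$$\widehat\Lambda_n=(1+o_p(1))\{\Gamma(s)-\Gamma(s-1)+O_p(1)\}\quad\text{on }\mathcal G.$$
We use the classical fact that any fixed number of the spacings $L(z_{(i)}-z_{(i+1)})$ converge jointly to independent exponential variables with rates $i$. Every subsequence has a further subsequence in one of two cases.

*Case 1: $tL$ has a finite limit.* The first $s$ spacings all exceed $st$ with probability bounded away from zero, and with probability tending to one if $tL\to0$. On this event, each step spends its whole budget on the largest remaining coordinate. The null and full fits activate $s-2$ and $s-1$ padding columns, respectively. Therefore $\Gamma(s)-\Gamma(s-1)=L^2(1+o_p(1))$.

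*Case 2: $tL\to\infty$.* Then $z_{(1)}-z_{(3s)}=o_p(t)$. If one thresholded coefficient exceeded $t$, at least $3s$ would exceed $t/2$, which violates the budget. So no padding column is activated. The derivative of the reduction with respect to the $L_1$-budget is twice the threshold. Hence $\Gamma(s)-\Gamma(s-1)\ge2tL(1-o_p(1))$, which diverges.

These two cases prove both assertions of (i).

*Part (ii).* Omit $x_*$ and take $x_0=\rho e_1+\sqrt{1-\rho^2}\,e_0$. Now $\sqrt n\le t=o(n)$. The first null step soft-thresholds the nuisance coordinates of $Y$ at some level $\lambda$. Since $Kt=o(n)$, we have $\lambda\xrightarrow{p}\infty$. Since the budget exceeds the total magnitude of the $k$ signal coordinates, we also have $\lambda=O_p(\ell)$.

With probability tending to one, no fitted coefficient exceeds $t$, and the null iteration stops. Its residual $r$ satisfies $x_0^\top r=\rho\lambda+O_p(1)$ and $\|r\|^2\le n(1+o_p(1))$. The first full step has residual sum of squares at most $\|r\|^2-(x_0^\top r)^2$, and later steps cannot increase it. Thus
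$$\widehat\Lambda_n\ge n\frac{(x_0^\top r)^2}{\|r\|^2}\xrightarrow{p}\infty.\qquad∎$$
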